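\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CI}{\mathcal{C}_{\mathrm{I}}}
\newcommand{\CO}{\mathcal{C}_{\mathrm{O}}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\KI}{\mathcal{K}_{\mathrm{I}}}
\newcommand{\KO}{\mathcal{K}_{\mathrm{O}}}
\newcommand{\hI}{h_{\mathrm{I}}}
\newcommand{\hO}{h_{\mathrm{O}}}
\newcommand{\rI}{\rho_{\mathrm{I}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bx}{box}

\begin{document}
\title{A Midpoint Outer Bound for Two-Way Channels and the Limits of Capacity Approximation from Shannon's Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
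\maketitle

\begin{abstract}
An enlargement of Shannon's inner bound has been proposed as an inexpensive outer bound for discrete memoryless two-way channels (DM-TWCs). This paper determines how large the enlargement must be when only the input alphabet sizes are known. Inequalities of Zhang, Berger, and Schalkwijk imply that, at a fixed reverse rate, a terminal with $k$ input letters can get at most halfway from its inner-bound rate to $\log k$. This midpoint bound is shown to be sharp for every $k$ and at every rate level, provided that the other alphabets are unrestricted. The worst-case gain from adaptation in that terminal's rate is therefore exactly $\frac12\log k$, or half a bit for a binary input. The worst-case sum-rate gain is found within $17$ bits for all pairs of input alphabet sizes. Finally, the triples of regions that occur as Shannon's inner bound, the capacity region, and Shannon's outer bound are characterized to within $O(\sqrt{\log k})$ bits, where $k$ is now the larger input alphabet size. At this accuracy, the midpoint bound is the only constraint beyond convexity and the elementary inclusions.
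\end{abstract}

\section{Introduction}
Each terminal of a two-way channel \cite{shannon} may adapt its inputs to the symbols it has received. Codes that ignore this possibility achieve Shannon's inner bound $\CI$, and no code exceeds his outer bound $\CO$. The capacity region $\CC$ of a discrete memoryless two-way channel (DM-TWC) can be strictly larger than $\CI$ \cite{dueck,schalkwijk,han} and strictly smaller than $\CO$ \cite{zbs,hw}. For the most studied example, the binary multiplying channel, the gain is small: the equal-rate point of $\CI$ is about $0.617$, while that of $\CC$ lies between $0.6311$ and $0.6391$ \cite{gg}.

Several works have examined what $\CI$ alone says about $\CC$. Symmetry conditions that force $\CI=\CO$ were given in \cite{wsal}. Weng, Alajaji, and Linder \cite{wal} relaxed these conditions and showed that shifting $\CI$ by $(\alpha^*,2\beta^*)$, where $\alpha^*$ and $\beta^*$ measure the lack of symmetry, yields an outer bound. Using \cite{sf}, they also noted that $\alpha^*\le0.011$ whenever terminal~1 has a binary input, although $\beta^*$ can then still be arbitrarily large. Their work raises two questions. How much must $\CI$ be enlarged to contain $\CC$ for all channels with given input alphabets? How much more can be said if $\CO$ is computed as well?

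In this paper, we answer these questions by constructing extremal channels. Let $\ell_j$ be the logarithm of the input alphabet size of terminal~$j$. We first observe that every $(R_1,R_2)\in\CC$ satisfies
\begin{equation}\label{eq:mid}
\big([2R_1-\ell_1]^+,\,R_2\big)\in\CI
\quad\text{and}\quad
\big(R_1,\,[2R_2-\ell_2]^+\big)\in\CI ,
\end{equation}
where $[x]^+=\max\{x,0\}$. This \emph{midpoint bound} (Theorem~\ref{thm:mid}) is a short consequence of the inequalities of Zhang, Berger, and Schalkwijk \cite[Theorem~3]{zbs}. Our contribution is to prove that it is optimal in three senses.
\begin{itemize}
\item For every input alphabet of terminal~1, the first condition in \eqref{eq:mid} is sharp at every rate level when the other alphabets are unrestricted (Theorem~\ref{thm:sharp}). The supremum of the gain in $R_1$ at a fixed $R_2$ is exactly $\ell_1/2$.
\item When both input alphabets are fixed, the supremum of the sum-rate gain lies between $\frac12\min\{\ell_1,\ell_2\}-17$ and $\frac12\min\{\ell_1,\ell_2\}$ (Theorem~\ref{thm:sum}).
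\item Any three convex rate regions that obey \eqref{eq:mid} and the elementary inclusions are within $O(\sqrt{\max\{\ell_1,\ell_2\}})$ bits of the regions $\CI$, $\CC$, and $\CO$ of one deterministic channel with the given input alphabets (Theorem~\ref{thm:real}).
\end{itemize}

The closest earlier construction we know is due to Noorzad, Effros, Langberg, and Ho \cite{noorzad}. Their multiple-access channel erases both inputs unless the input pair passes a test given by a random matrix, and a low-rate external facilitator helps the senders pass it. Related channels appear in \cite{quek,leditzky}. We borrow this gating idea for Theorems~\ref{thm:sum} and~\ref{thm:real}, with gates based on the two-source extractors of Chor and Goldreich \cite{cg}. Here the channel itself acts as the facilitator, and consulting it uses up part of the input, which accounts for the factor $\frac12$. One converse step uses the dependence balance bound of Hekstra and Willems \cite{hw}.

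Section~II fixes the notation and recalls the bounds we need. Section~III derives the midpoint bound and proves the first two optimality results. Section~IV proves the third and gives two examples, and Section~V concludes the paper.

\section{Preliminaries}
A DM-TWC is a transition probability $P_{Y_1,Y_2|X_1,X_2}$ on finite alphabets, used memorylessly. For $j=1,2$, terminal~$j$ has input $X_j\in\mathcal X_j$ and output $Y_j$. We write $k_j=|\mathcal X_j|\ge2$ and $\ell_j=\log k_j$, with logarithms to base~$2$. The channel has a \emph{common output} if $Y_1=Y_2=Y$.

\begin{definition}
In an $(n,R_1,R_2)$ code, the terminals hold independent uniform messages $M_1$ and $M_2$ of $nR_1$ and $nR_2$ bits. Terminal~$j$ sends $X_{j,i}=f_{j,i}(M_j,Y_j^{i-1})$ at time $i$ and estimates the other message from $(M_j,Y_j^n)$. A rate pair is achievable if the average error probability can be made to vanish as $n\to\infty$. The capacity region $\CC$ is the closed convex hull of the achievable pairs.
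\end{definition}

\begin{definition}
A \emph{region} is a nonempty compact convex set $\KK\subseteq\mathbb R_+^2$ that contains, with each of its points, all coordinatewise smaller nonnegative points. The smallest rectangle $[0,a]\times[0,b]$ containing $\KK$ is denoted by $\bx(\KK)$. A \emph{weight} is a vector $\lambda\in\mathbb R_+^2$ with $\lambda_1+\lambda_2=1$, and
\[
\dist(\KK,\KK')=\max_{\lambda}\Big|\max_{r\in\KK}\lambda\cdot r-\max_{r\in\KK'}\lambda\cdot r\Big| ,
\]
where $\lambda$ ranges over all weights. This is the Hausdorff distance for the maximum norm.
\end{definition}

\subsection{Capacity Inner and Outer Bounds}
Each input distribution defines the rectangle $[0,I(X_1;Y_2|X_2)]\times[0,I(X_2;Y_1|X_1)]$. The closed convex hull of these rectangles is $\CI$ when the inputs are required to be independent, and $\CO$ when they are not. The elementary inclusions are
\begin{equation}\label{eq:elem}
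\CI\subseteq\CC\subseteq\CO\subseteq\bx(\CI)\subseteq[0,\ell_1]\times[0,\ell_2].
\end{equation}
The first two are due to Shannon \cite{shannon}, and $\bx(\CI)$ is the trivial outer bound of \cite{wal}. Duplicating an input letter changes none of these regions, so we may always enlarge an input alphabet to a prescribed size.

\begin{proposition}[Dependence balance \cite{hw}]\label{prop:hw}
For a common-output DM-TWC and $(R_1,R_2)\in\CC$, there is a distribution $P_{T,X_1,X_2}P_{Y|X_1,X_2}$, with $T$ finite-valued, such that
\[
R_1\le I(X_1;Y|X_2,T),\quad R_2\le I(X_2;Y|X_1,T),\quad I(X_1;X_2|T)\le I(X_1;X_2|Y,T).
\]
\end{proposition}

\subsection{Outer Bounds Formed from the Inner Bound}
Let $\mathcal I(P,V)$ be the mutual information of a one-way channel $V$ with input distribution $P$. The parameters of \cite{wal} are
\begin{align*}
\alpha^*&=\min_{P}\max_{x_2}\Big[\max_{P'}\mathcal I(P',P_{Y_2|X_1,X_2=x_2})-\mathcal I(P,P_{Y_2|X_1,X_2=x_2})\Big],\\
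\beta^*&=\max_{P}\max_{x_1,x_1'}\big|\mathcal I(P,P_{Y_1|X_1=x_1,X_2})-\mathcal I(P,P_{Y_1|X_1=x_1',X_2})\big|.
\end{align*}
By \cite[Lemma~1]{wal}, every achievable pair is dominated by a point of $\CI+(\alpha^*,2\beta^*)$. The proof given there applies to every point of $\CO$, so the resulting outer bound always contains $\CO$.

\section{The Midpoint Bound and Its Sharpness}
We first derive \eqref{eq:mid}. We then construct channels on which the gain it allows is nearly attained, first in one rate and then in the sum rate.

\subsection{The Outer Bound}
\begin{definition}
For a region $\KK\subseteq[0,\ell_1]\times[0,\ell_2]$, let
\[
\Phi(\KK)=\big\{r\in\mathbb R_+^2:\ ([2r_1-\ell_1]^+,r_2)\in\KK\ \text{ and }\ (r_1,[2r_2-\ell_2]^+)\in\KK\big\}.
\]
\end{definition}
Since $[2r_j-\ell_j]^+$ is convex and nondecreasing in $r_j$, the set $\Phi(\KK)$ is a region. It satisfies $\KK\subseteq\Phi(\KK)\subseteq\bx(\KK)$.

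\begin{theorem}\label{thm:mid}
Every DM-TWC satisfies $\CC\subseteq\Phi(\CI)$.
\end{theorem}
\begin{IEEEproof}
The inequalities \eqref{eq:zbs} below are those of \cite[Theorem~3]{zbs}; we derive them for completeness. Fix a code and let $Z_i=(X_1^{i-1},Y_1^{i-1})$. The joint probability of the messages and the first $i-1$ inputs and outputs is a function of $(m_1,z_i)$ times a function that does not involve $m_1$. Hence
\begin{equation}\label{eq:markov}
M_1-Z_i-(M_2,Y_2^{i-1})
\end{equation}
is a Markov chain for $1\le i\le n+1$. In particular, $(M_1,X_{1,i})$ and $X_{2,i}$ are independent given $Z_i$, and so $I(M_1;Y_{1,i}|Z_i,X_{1,i})=0$. By \eqref{eq:markov} with $i=n+1$ and the chain rule,
\[
I(M_1;Y_2^n|M_2)\le I(M_1;Z_{n+1})=\sum_{i}I(M_1;X_{1,i},Y_{1,i}|Z_i)\le\sum_i H(X_{1,i}|Z_i).
\]
Since $(X_{1,i},Z_i)$ is a function of $(M_1,Y_1^{i-1})$, we also have
\[
I(M_2;Y_1^n|M_1)\le\sum_i\big[H(Y_{1,i}|X_{1,i},Z_i)-H(Y_{1,i}|X_{1,i},X_{2,i})\big]=\sum_iI(X_{2,i};Y_{1,i}|X_{1,i},Z_i).
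\]
In the same way, $I(M_1;Y_2^n|M_2)\le\sum_iI(X_{1,i};Y_{2,i}|X_{2,i})$.

Let $Q$ be an independent uniform time index, let $T=(Q,Z_Q)$, and let $X_j,Y_j$ be the symbols at time $Q$. For codes with vanishing error probability, Fano's inequality gives $\epsilon_n\to0$ such that
\begin{equation}\label{eq:zbs}
R_1-\epsilon_n\le\min\{H(X_1|T),\,I(X_1;Y_2|X_2)\},\qquad R_2-\epsilon_n\le I(X_2;Y_1|X_1,T).
\end{equation}
Both $X_1-T-X_2$ and $T-(X_1,X_2)-Y_2$ are Markov chains, so
\[
I(X_1;Y_2|X_2)-I(X_1;Y_2|X_2,T)=I(T;Y_2|X_2)\le I(T;X_1|X_2)\le\ell_1-H(X_1|T).
\]
Adding the two bounds on $R_1$ in \eqref{eq:zbs} now yields $2R_1-\ell_1-2\epsilon_n\le I(X_1;Y_2|X_2,T)$. The pair $(I(X_1;Y_2|X_2,T),I(X_2;Y_1|X_1,T))$ lies in $\CI$ because the inputs are independent given $T$. Letting $n\to\infty$ gives the first condition in \eqref{eq:mid}, and the second follows by symmetry. As $\Phi(\CI)$ is closed and convex, it contains $\CC$.
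\end{IEEEproof}

\subsection{Sharpness for Every Input Alphabet}
For $(0,R_2)\in\CI$, let $\rI(R_2)$ and $\rho(R_2)$ be the largest values of $R_1$ for which $(R_1,R_2)$ lies in $\CI$ and in $\CC$, respectively. Theorem~\ref{thm:mid} gives
\begin{equation}\label{eq:half}
\rho(R_2)\le\tfrac12\big(\rI(R_2)+\ell_1\big).
\end{equation}
A single channel can approach equality in \eqref{eq:half} at all levels of $\rI$ at once.

\begin{theorem}\label{thm:sharp}
For every integer $k\ge2$ and every $\epsilon>0$, there is a DM-TWC with $k_1=k$ and $\alpha^*=0$ such that, for each $r\in[0,\log k]$, some rate $R_2$ satisfies
\[
r\le\rI(R_2)\le r+\epsilon\qquad\text{and}\qquad\rho(R_2)\ge\tfrac12(r+\log k).
\]
Consequently, the supremum of $\rho(R_2)-\rI(R_2)$, over all $R_2$ and all DM-TWCs with $k_1=k$ and arbitrary finite remaining alphabets, equals $\frac12\log k$.
\end{theorem}
\begin{IEEEproof}
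Put $\ell=\log k$ and fix an integer $q\ge\max\{2,2\ell/\epsilon\}$. Terminal~2 has \emph{probe} letters $(\mathsf p,s,t)$, \emph{data} letters $(\mathsf d,s,g)$, and \emph{free} letters $(\mathsf f,t)$, where $s,t\in\mathbb Z_q$ and $g\in\mathcal X_1$. Let $N_1,N_2,N_3$ be independent noise variables on $\mathbb Z_q$. The first two are uniform, and $N_3$ has an entropy $\eta\in(0,1]$ to be chosen below. With $*$ denoting an erasure, the channel is
\[
\begin{array}{c|l|l}
x_2 & Y_1 & Y_2\\ \hline
(\mathsf p,s,t) & (t,N_2) & (N_2,x_1)\text{ if }s+N_2=0;\ \ (N_2,*)\text{ otherwise}\\
(\mathsf d,s,g) & (N_1,N_2)\text{ if }s=0,\ g\ne x_1;\ \ (N_1,s)\text{ otherwise} & x_1\\
(\mathsf f,t) & (t+N_3,N_2) & x_1
\end{array}
\]
Thus a data letter can carry the value $s=0$ only if it also guesses $x_1$. For each fixed $x_2$, the forward mutual information is $H(X_1)$ or $H(X_1)/q$. The uniform input is always optimal, so $\alpha^*=0$.

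\emph{An adaptive code.} Let the messages be $m_1\in\mathcal X_1$ and $(s,t)\in\mathbb Z_q^2$. Terminal~1 sends $m_1$ twice. Terminal~2 first sends $(\mathsf p,s,t)$, and both terminals observe the value $\nu$ of $N_2$ in this slot. It then sends $(\mathsf d,s+\nu,g)$. If $s+\nu=0$, it has just received $m_1$ and sets $g=m_1$; otherwise $g$ is irrelevant. Terminal~1 learns $t$, $\nu$, and $s+\nu$, and terminal~2 learns $m_1$. The code makes no errors, so
\begin{equation}\label{eq:code}
(\ell/2,\log q)\in\CC.
\end{equation}

\emph{The inner bound.} Consider independent inputs. Let $\pi_{\mathsf p},\pi_{\mathsf d},\pi_{\mathsf f}$ be the probabilities of the three kinds of letters, and let $\pi_0$ be the probability that $X_2=(\mathsf d,0,g)$ with $g\ne X_1$. Let $B$ be the second coordinate of $Y_1$ and put
\[
\Gamma=\big[\log q-H(B|X_1)\big]+\pi_0\log q\ \ge0 .
\]
This is a continuous function of the input distributions, and it does not depend on the law of $N_3$. We have $H(Y_1|X_1)\le\log q+H(B|X_1)$ and $H(Y_1|X_1,X_2)=(1+\pi_0)\log q+\pi_{\mathsf f}\eta$. Therefore
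\begin{equation}\label{eq:rev}
I(X_2;Y_1|X_1)\le\log q-\Gamma-\pi_{\mathsf f}\eta .
\end{equation}

Suppose that $\Gamma=0$ and $H(X_1)>0$. Since $\pi_0=0$ and the inputs are independent, every letter $(\mathsf d,0,g)$ has probability zero. Hence $\Pr[B=0]=(1-\pi_{\mathsf d})/q$. But $B$ is uniform, so $\pi_{\mathsf d}=0$. This shows that $\Gamma$ is positive on the compact set of product distributions with $\pi_{\mathsf d}H(X_1)\ge\epsilon/2$. Choose $\eta\in(0,1]$ so that $\Gamma\ge\eta$ on this set. Every product distribution then satisfies $\pi_{\mathsf d}H(X_1)\le\epsilon/2+\ell\,\Gamma/\eta$, and thus
\[
I(X_1;Y_2|X_2)=\Big(\frac{\pi_{\mathsf p}}q+\pi_{\mathsf d}+\pi_{\mathsf f}\Big)H(X_1)\le\epsilon+\frac\ell\eta\,(\Gamma+\pi_{\mathsf f}\eta).
\]
Combining this with \eqref{eq:rev} and taking convex hulls, we obtain
\begin{equation}\label{eq:line}
R_1\le\epsilon+\frac{\ell}{\eta}(\log q-R_2)\qquad\text{for all }(R_1,R_2)\in\CI .
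\end{equation}

Probe letters alone give $(0,\log q)\in\CI$, and free letters alone give $(\ell,\log q-\eta)\in\CI$. Let $R_2=\log q-\eta r/\ell$. Time sharing between these two points gives $\rI(R_2)\ge r$, while \eqref{eq:line} gives $\rI(R_2)\le r+\epsilon$. Time sharing between \eqref{eq:code} and the second point gives $\rho(R_2)\ge(1-r/\ell)\ell/2+r=(r+\ell)/2$. The last assertion follows from the case $r=0$ and \eqref{eq:half}.
\end{IEEEproof}

\begin{remark}
The estimate $\alpha^*\le0.011$ for binary $X_1$ thus does not bound the loss in $R_1$ at a fixed $R_2$. That loss can approach half a bit even when $\alpha^*=0$. This is consistent with \cite{wal}, whose bound also allows a shift in $R_2$. In our construction, the gain occurs over an interval of reverse rates of length only $\eta$, and $k_2$ grows as $\epsilon\to0$. The next result has neither limitation.
\end{remark}

\subsection{The Largest Sum-Rate Gain}
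Let $\Delta(k_1,k_2)$ be the supremum of $\max_{\CC}(R_1+R_2)-\max_{\CI}(R_1+R_2)$ over all DM-TWCs with input alphabet sizes $k_1$ and $k_2$. The lower bound on $\Delta$ rests on an entropy form of Lindsey's lemma (cf.\ \cite{cg}). We write $\langle\cdot,\cdot\rangle$ for the inner product modulo~$2$. Conditioning an entropy or a mutual information on an event $E$ means evaluating it under $\Pr[\,\cdot\,|E]$, and its product with $\Pr[E]$ is read as zero if $\Pr[E]=0$.

\begin{lemma}\label{lem:ip}
Let $U_1,U_2\in\{0,1\}^m$ and $G\in\{0,1\}$, with $U_1$ independent of $(U_2,G)$. The event $E=\{\langle U_1,U_2\rangle=G\}$ satisfies
\[
\Pr[E]\,\big(H(U_1|E)+H(U_2|E)\big)\le m+11.5 .
\]
\end{lemma}
\begin{IEEEproof}
Let $a_j(u)=\min\{m,\lfloor-\log P_{U_j}(u)\rfloor\}$ and $A_j=a_j(U_j)$. Then $P_{U_j}(u)\le2^{-a_j(u)}\le2P_{U_j}(u)+2^{-m}$. Hence $\sum_u2^{-a_j(u)}\le3$, and nonnegativity of divergence gives
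\begin{equation}\label{eq:kraft}
H(U_j|E)\le\mathbb E[A_j|E]+\log3 .
\end{equation}
Put $\chi=(-1)^{\langle U_1,U_2\rangle+G}$ and $\tau=[A_1+A_2-m]^+$. Since $0\le\tau\le m$, checking on $E$ and on its complement shows that
\begin{equation}\label{eq:pointwise}
\one_E\,(A_1+A_2)\le m+\chi\tau .
\end{equation}
For integers $a,b$, independence gives $\mathbb E[\chi\one\{A_1=a,A_2=b\}]=f^{\mathsf T}\mathsf Hg$, where $\mathsf H=\big((-1)^{\langle u,u'\rangle}\big)_{u,u'}$ and
\[
f(u)=P_{U_1}(u)\one\{a_1(u)=a\},\qquad g(u)=\mathbb E\big[(-1)^G\one\{U_2=u\}\big]\one\{a_2(u)=b\}.
\]
The Hadamard matrix $\mathsf H$ has operator norm $2^{m/2}$. Moreover, $\|f\|_2^2\le2^{-a}\Pr[A_1=a]$ and $\|g\|_2^2\le2^{-b}\Pr[A_2=b]$. By the Cauchy--Schwarz inequality,
\[
\mathbb E[\chi\tau]\le\sum_{t\ge1}t\,2^{-t/2}\sum_{a+b=m+t}\sqrt{\Pr[A_1=a]\Pr[A_2=b]}\le\sum_{t\ge1}t\,2^{-t/2}=4+3\sqrt2 .
\]
The lemma follows from \eqref{eq:kraft}, \eqref{eq:pointwise}, and $4+3\sqrt2+2\log3<11.5$.
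\end{IEEEproof}

\begin{theorem}\label{thm:sum}
For all $k_1,k_2\ge2$, with $\ell=\min\{\ell_1,\ell_2\}$,
\[
\tfrac12\ell-17\le\Delta(k_1,k_2)\le\tfrac12\ell .
\]
The lower bound holds even for deterministic common-output channels.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:mid}, since $R_j-[2R_j-\ell_j]^+=\min\{R_j,\ell_j-R_j\}\le\ell_j/2$.

For the lower bound, let $m=\lfloor(\ell-1)/2\rfloor$; we may assume that $m\ge1$. The inputs are $X_1=(U_1,V_1)$ and $X_2=(U_2,V_2,G)$, where $U_j,V_j\in\{0,1\}^m$ and $G\in\{0,1\}$. They fit in the given alphabets. The common output $Y$ consists of the \emph{preview bit} $\langle V_1,V_2\rangle$, followed by $(U_1,U_2)$ if $E=\{\langle U_1,U_2\rangle=G\}$ occurs and by $*$ otherwise.

Each terminal splits its message into $m$-bit words. It sends each word once as $V_j$ and again, in the next slot, as $U_j$. Terminal~2 sets $G$ equal to the preceding preview bit. Then $E$ occurs in every slot after the first, so $(m,m)\in\CC$.

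On the other hand, the preview bit and $\one_E$ carry at most two bits. Hence $I(X_1;Y|X_2)\le2+\Pr[E]H(U_1|E)$, and likewise in the other direction. By Lemma~\ref{lem:ip}, $R_1+R_2\le m+15.5$ on $\CI$. The gain is at least $m-15.5\ge\ell/2-17$.
\end{IEEEproof}

\section{Channels with Prescribed Bounds and Capacity Region}
Section~III leaves open the possibility of a better bound that uses the whole shape of $\CI$, or that uses $\CO$ as well. We now rule this out to first order in the logarithm of the larger input alphabet size.

\begin{definition}
A triple of regions $(\KI,\KK,\KO)$ is \emph{admissible} for $(k_1,k_2)$ if
\[
\KI\subseteq\KK\subseteq\KO\subseteq\bx(\KI)\subseteq[0,\ell_1]\times[0,\ell_2]
\qquad\text{and}\qquad\KK\subseteq\Phi(\KI).
\]
\end{definition}
By \eqref{eq:elem} and Theorem~\ref{thm:mid}, the triple $(\CI,\CC,\CO)$ of every DM-TWC is admissible. The following theorem is an approximate converse.

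\begin{theorem}\label{thm:real}
There is an absolute constant $c$ with the following property. Let $k_1,k_2\ge2$, let $L=\max\{\ell_1,\ell_2\}$, and let $(\KI,\KK,\KO)$ be admissible for $(k_1,k_2)$. Then some deterministic common-output DM-TWC with input alphabet sizes $k_1$ and $k_2$ satisfies
\[
\max\big\{\dist(\CI,\KI),\ \dist(\CC,\KK),\ \dist(\CO,\KO)\big\}\le c\sqrt L .
\]
\end{theorem}

The channel will have three kinds of modes. The first kind always delivers the data. The second delivers it only if terminal~2 supplies a one-bit key, which can be previewed as in Theorem~\ref{thm:sum}. The third requires a long key and offers no preview. An arbitrary joint input distribution can supply the long key, but we shall see that a code cannot generate dependence fast enough to profit from it.

\subsection{A Gate Function}
We need a keyed form of the standard fact that a random function is a two-source extractor \cite{cg}. For a function $\phi$ with values in $\{0,1\}^w$, let $\phi_v$ denote its first $v$ bits. Given a distribution, call a value \emph{light} if its probability is at most $2^{-5w}$, and \emph{heavy} otherwise. There are at most $2^{5w}$ heavy values.

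\begin{lemma}\label{lem:gate}
Let $m,w$ be positive integers with $2^w\ge m+2$. There is a function $\phi:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}^w$ with the following property. Suppose that $1\le v\le w$, that $G\in\{0,1\}^v$, and that $U_1$ is independent of $(U_2,G)$. If $F$ is the event that $U_1$ and $U_2$ are both light for their respective distributions, then
\[
\Pr\big[\{\phi_v(U_1,U_2)=G\}\cap F\big]\le2^{-v}\Pr[F]+2^{-w}.
\]
\end{lemma}
\begin{IEEEproof}
Put $K=2^{5w}$. Let $\mathcal Q$ be the polytope of vectors $\mu$ on $\{0,1\}^m$ with $0\le\mu(u)\le1/K$ and $\|\mu\|_1\le1$. Its vertices are the vectors $\one_A/K$ with $|A|\le K$. For $g\in\{0,1\}^w$, define the bilinear form
\[
b_g(\mu_1,\mu_2)=\sum_{u_1,u_2}\mu_1(u_1)\mu_2(u_2)\big(\one\{\phi(u_1,u_2)=g\}-2^{-w}\big).
\]
Choose $\phi$ uniformly at random. At a pair of vertices, $b_g$ is a sum of at most $K^2$ independent centered terms, each in an interval of length $K^{-2}$. Hoeffding's inequality gives
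\[
\Pr[b_g>2^{-2w}]\le\exp(-2\cdot2^{-4w}K^2)=\exp(-2^{w+1}K).
\]
The number of choices of $g$ and the two vertices is at most $2^w(2^m+1)^{2K}\le2^{2K(m+2)}\le2^{2^{w+1}K}$. By the union bound and bilinearity, some $\phi$ satisfies $b_g\le2^{-2w}$ on $\mathcal Q\times\mathcal Q$ for all $g$.

Fix this $\phi$. On light values, let $\mu_1(u)=P_{U_1}(u)$ and $\mu_{2,g}(u)=\Pr[U_2=u,\,G=(g_1,\dots,g_v)]$, and let these vectors vanish on heavy values. They belong to $\mathcal Q$. The probability in the lemma equals
\[
\sum_g\Big(2^{-w}\|\mu_1\|_1\|\mu_{2,g}\|_1+b_g(\mu_1,\mu_{2,g})\Big)\le2^{-w}2^{w-v}\Pr[F]+2^w2^{-2w},
\]
which is the required bound.
\end{IEEEproof}

\subsection{Channel Construction}
Assume without loss of generality that $\ell_2=L$. Put $n_j=\lfloor\ell_j\rfloor$ and $w=\lceil\sqrt L\,\rceil$. All distances in Theorem~\ref{thm:real} are at most $L$. By increasing $c$, we may therefore assume that $L$ is large enough to ensure $2^w\ge3(L+1)^2$ and $4\le2w\le n_2$. Take $\phi$ from Lemma~\ref{lem:gate} with $m=n_2$, and pad shorter arguments with zeros.

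The channel has an \emph{open} mode for each integer point of $\KI$, a \emph{previewed} mode for each integer point of $\KK$, and a \emph{blind} mode for each integer point of $\KO$. There are at most $2^w$ modes. The input $X_j$ is a string of $n_j$ bits. The first $w$ bits of $X_2$ select the mode $S$ through a fixed surjection, and the next $w$ bits are reserved for a key.

In a mode associated with the point $r$, the channel reads a data word $D_j$ of $d_j=[r_j-2w]^+$ bits from the unreserved part of $X_j$. It also reads a tested word $U_j$ of $p_j$ bits, where applicable, and defines an event $E$ as follows.
\begin{itemize}
\item \emph{Open mode.} The event $E$ always occurs.
\item \emph{Previewed mode.} Here $p_j=\min\{d_j,n_j-r_j\}$, and $U_j$ consists of the first $p_j$ bits of $D_j$. A further $p_j$ bits of $X_j$ form a word $V_j$. The key $G$ is the first reserved key bit, and $E=\{\phi_1(U_1,U_2)=G\}$.
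\item \emph{Blind mode.} Here $p_j=d_j$ and $U_j=D_j$. The key $G$ consists of all $w$ key bits, and $E=\{\phi(U_1,U_2)=G\}$.
\end{itemize}
The common output $Y$ consists of $S$, the bit $\phi_1(V_1,V_2)$ if the mode is previewed, and either $(D_1,D_2)$ or $*$ according as $E$ occurs or not. Unused input bits are ignored. The words fit in the inputs: if $d_j>0$, then $D_j$ and $V_j$ occupy at most $n_j-2w$ bits, and otherwise they are empty.

Write $d=(d_1,d_2)$. In every previewed or blind mode,
\begin{equation}\label{eq:corners}
(d_1-p_1,\,d_2)\in\KI,\qquad(d_1,\,d_2-p_2)\in\KI,\qquad d/2\in\KI .
\end{equation}
For a previewed mode, the first two relations follow from $r\in\Phi(\KI)$ and $d_j-p_j\le[2r_j-\ell_j]^+$. For a blind mode, they follow from $r\in\bx(\KI)$. The third holds because $d/2$ is dominated by the average of the first two points.

\subsection{Evaluation of the Three Regions}
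\begin{IEEEproof}[Proof of Theorem~\ref{thm:real}]
Fix a weight $\lambda$, and let $\hI\le h\le\hO$ be the maxima of $\lambda\cdot r$ over $\KI$, $\KK$, and $\KO$. We show that the corresponding maxima over $\CI$, $\CC$, and $\CO$ differ from these by $O(\sqrt L)$, uniformly in $\lambda$.

\emph{Step 1: Lower bounds.} In an open mode, independent uniform data give $d\in\CI$. In a previewed mode, each terminal sends the tested part of its next data word as $V_j$, and terminal~2 uses the preceding preview bit as its key. This gives $d\in\CC$. In a blind mode, independent uniform data with $G=\phi(D_1,D_2)$ give $([d_1-w]^+,d_2)\in\CO$. Rounding an arbitrary point down to an integer point loses at most one bit per coordinate. The three maxima are therefore at least $\hI-3w-1$, $h-3w-1$, and $\hO-3w-1$.

\emph{Step 2: Shannon's outer bound.} For a joint input distribution $P$, define
\[
J(P)=\lambda_1H(Y|X_2)+\lambda_2H(Y|X_1),\qquad\Theta(P)=I(X_1;X_2|Y)-I(X_1;X_2).
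\]
As the channel is deterministic, $J(P)$ is the weighted sum of Shannon's two mutual informations. Let $P_s$ be the conditional input distribution given $S=s$. The mode has entropy at most $w$ and is a function of $X_2$ and also of $Y$. Consequently,
\begin{equation}\label{eq:modes}
J(P)\le w+\sum_s\Pr[S=s]\,J(P_s),\qquad\Theta(P)\le\sum_s\Pr[S=s]\,\Theta(P_s).
\end{equation}
Within one mode, the preview bit and $\one_E$ carry at most two bits, so
\begin{equation}\label{eq:onemode}
J\le2+\Pr[E]\big(\lambda_1H(D_1|E)+\lambda_2H(D_2|E)\big)\le2+\lambda\cdot d .
\end{equation}
Since $d\in\KO$ in every mode, the maximum over $\CO$ is at most $\hO+w+2$.

\emph{Step 3: A refinement for the gated modes.} Fix a previewed or blind mode and any input distribution in it. For $j=1,2$, let $\mathcal H_j$ be any set of at most $2^{5w}$ values of $U_j$. Partition the sample space into
\[
F_1=\{U_1\in\mathcal H_1\},\quad F_2=\{U_1\notin\mathcal H_1,\ U_2\in\mathcal H_2\},\quad F=\{U_1\notin\mathcal H_1,\ U_2\notin\mathcal H_2\}.
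\]
On $F_j$, the word $D_j$ takes at most $2^{d_j-p_j+5w}$ values. By \eqref{eq:corners},
\[
\lambda_1H(D_1|E\cap F_j)+\lambda_2H(D_2|E\cap F_j)\le\hI+5w,\qquad j=1,2.
\]
On $E\cap F$, the same weighted sum is at most $\lambda\cdot d$. Specifying the cell of the partition costs at most $\log3<2$ bits, so the first inequality in \eqref{eq:onemode} gives
\begin{equation}\label{eq:split}
J\le5w+4+\Pr[E\setminus F]\,\hI+\Pr[E\cap F]\,\lambda\cdot d .
\end{equation}

\emph{Step 4: Shannon's inner bound.} If $P$ is a product distribution, then so is each $P_s$. In an open mode, \eqref{eq:onemode} gives $J\le\hI+2$. In the other modes, take $\mathcal H_j$ to be the set of heavy values of $U_j$. Lemma~\ref{lem:gate} gives $\Pr[E\cap F]\le\frac12\Pr[F]+2^{-w}$. We also have $\lambda\cdot d\le2\hI$ by \eqref{eq:corners}, and $\lambda\cdot d\le L\le2^w$. Thus \eqref{eq:split} yields
\[
J\le5w+4+(1-\Pr[F])\,\hI+\Pr[F]\,\hI+1=\hI+5w+5 .
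\]
By \eqref{eq:modes}, the maximum over $\CI$ is at most $\hI+6w+5$.

\emph{Step 5: The capacity region.} Put $\kappa=L/(w-1)$. We claim that every joint input distribution satisfies
\begin{equation}\label{eq:potential}
J(P)+\kappa\,\Theta(P)\le h+6w+4+2\kappa .
\end{equation}
We use two consequences of the chain rule. Conditioning on one bit increases mutual information by at most one. Also, if $A_j$ is a function of $X_j$ for $j=1,2$, then
\begin{equation}\label{eq:local}
I(X_1;X_2|A_1,A_2)\le I(X_1;X_2)-I(A_1;A_2).
\end{equation}

In an open or previewed mode, the output reveals at most two bits and then, on $E$, a function of each input. Hence $\Theta\le2$. Since $d\in\KK$, \eqref{eq:onemode} gives $J+\kappa\Theta\le h+2+2\kappa$.

Now fix a blind mode. If $\Pr[E]=0$, then $J=\Theta=0$. Otherwise, on $E$ the output is equivalent to $(D_1,D_2,G)$, because $G=\phi(D_1,D_2)$ there. Condition first on $\one_E$, and then apply \eqref{eq:local} on $E$ with $A_1=D_1$ and $A_2=(D_2,G)$. This gives
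\begin{equation}\label{eq:consume}
\Theta\le1-\Pr[E]\,I(D_1;D_2,G|E).
\end{equation}
This time, take $\mathcal H_j$ to be the set of heavy values of $D_j$ under its conditional law given $E$. Regard $E\cap F$ as a set of values of $(D_1,D_2,G)$. Its probability under the conditional joint law is $\Pr[F|E]$. Under the product of the conditional laws of $D_1$ and $(D_2,G)$, its probability is at most $2^{1-w}$, by Lemma~\ref{lem:gate} with $v=w$. The data processing inequality for divergence, applied to the indicator of this set, gives
\[
I(D_1;D_2,G|E)\ge(w-1)\Pr[F|E]-1 .
\]
From \eqref{eq:consume} and \eqref{eq:split} we now obtain
\[
\kappa\Theta\le2\kappa-L\Pr[E\cap F],\qquad J\le\hI+5w+4+L\Pr[E\cap F].
\]
Thus $J+\kappa\Theta\le h+5w+4+2\kappa$ in every mode, and \eqref{eq:modes} proves \eqref{eq:potential}.

Finally, let $(R_1,R_2)\in\CC$ and take $T$ from Proposition~\ref{prop:hw}. Apply \eqref{eq:potential} to each $P_{X_1,X_2|T=t}$ and average over $t$. The average of $\Theta$ is nonnegative, and the average of $J$ is at least $\lambda_1R_1+\lambda_2R_2$. The maximum over $\CC$ is therefore at most $h+6w+4+2\kappa$. Both $w$ and $\kappa$ are $O(\sqrt L)$, which completes the proof.
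\end{IEEEproof}

\begin{remark}
Let $\KI$ and $\KO$ be Shannon's bounds for any given DM-TWC. Both $\KK=\KI$ and $\KK=\Phi(\KI)\cap\KO$ give admissible triples. Theorem~\ref{thm:real} thus produces two channels with the same input alphabets and, within $c\sqrt L$, the same Shannon bounds as the given one. Their capacity regions are within $c\sqrt L$ of these two extreme choices. If the input alphabet sizes and Shannon's bounds to this accuracy are all that is known, neither side of
\[
\CI\subseteq\CC\subseteq\Phi(\CI)\cap\CO
\]
can be improved by more than $O(\sqrt L)$. Bounds that use further channel data can be better on particular channels. For instance, the bound of \cite{wal} is exact when $\alpha^*=\beta^*=0$.
\end{remark}

We close with two examples. The first shows that the midpoint bound can be far smaller than the bound of \cite{wal}. The second specializes Theorem~\ref{thm:real} to equal rates.

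\begin{example}
Delete $V_1$, $V_2$, and the preview bit from the channel in the proof of Theorem~\ref{thm:sum}, so that $\ell_1=m$ and $\ell_2=m+1$. Independent uniform words with $G=\langle U_1,U_2\rangle$ give $(m-1,m)\in\CO$. Both $\CO$ and the bound of \cite{wal} therefore permit a sum rate of $2m-1$. By Lemma~\ref{lem:ip}, $R_1+R_2\le m+13.5$ on $\CI$. Theorem~\ref{thm:mid} then gives $2R_1+R_2\le2m+13.5$ and $R_1+2R_2\le2m+14.5$ on $\CC$. The sum capacity is thus below $\frac43m+10$.
\end{example}

\begin{example}
Let $\ell_1=\ell_2=L$ and $0<a\le1$. Take $\KI=\{r\in\mathbb R_+^2:r_1+r_2\le aL\}$ and $\KO=[0,aL]^2$. The equal-rate point of $\Phi(\KI)$ is $\min\{a,(1+a)/3\}L$. For any $R$ with
\[
\frac a2L\le R\le\min\Big\{a,\frac{1+a}3\Big\}L,
\]
the convex hull of $\KI$ and $(R,R)$ is an admissible choice of $\KK$. Up to $O(\sqrt L)$, these values of $R$ are exactly the equal-rate capacities compatible with the given Shannon bounds. For fixed $a$ and $L\to\infty$, adaptation can asymptotically reach the corner of the square if and only if $a\le\frac12$.
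\end{example}

\section{Conclusions}
The enlargement of Shannon's inner bound needed to cover the capacity region was determined in terms of the input alphabet sizes. The answer is exact for one rate at a fixed reverse rate when the other alphabets are unrestricted. It is within a constant for the sum rate, and within $O(\sqrt L)$ for the joint shape of the three regions. It remains open whether the last error term can be reduced to $O(\log L)$, and what the exact worst-case gain is when both inputs are binary.

\begin{thebibliography}{14}
\bibitem{shannon} C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp. 611--644.
\bibitem{dueck} G.~Dueck, ``The capacity region of the two-way channel can exceed the inner bound,'' \emph{Inf. Control}, vol.~40, no.~3, pp. 258--266, 1979.
\bibitem{schalkwijk} J.~P.~M. Schalkwijk, ``The binary multiplying channel---A coding scheme that operates beyond Shannon's inner bound region,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~1, pp. 107--110, 1982.
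\bibitem{han} T.~S. Han, ``A general coding scheme for the two-way channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~1, pp. 35--44, 1984.
\bibitem{zbs} Z.~Zhang, T.~Berger, and J.~P.~M. Schalkwijk, ``New outer bounds to capacity regions of two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp. 383--386, 1986.
\bibitem{hw} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp. 44--53, 1989.
\bibitem{gg} A.~Gonzalez-Garrido, ``New bounds on the equal-rate capacity of the binary multiplying channel,'' arXiv:2612.48512.
\bibitem{wsal} J.-J. Weng, L.~Song, F.~Alajaji, and T.~Linder, ``Capacity of two-way channels with symmetry properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~10, pp. 6290--6313, 2019.
\bibitem{wal} J.-J. Weng, F.~Alajaji, and T.~Linder, ``A simple capacity outer bound for two-way channels and capacity approximation results,'' arXiv:2004.03954, 2020.
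\bibitem{sf} N.~Shulman and M.~Feder, ``The uniform distribution as a universal prior,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~6, pp. 1356--1362, 2004.
\bibitem{noorzad} P.~Noorzad, M.~Effros, M.~Langberg, and T.~Ho, ``On the power of cooperation: Can a little help a lot?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014; extended version, arXiv:1401.6498.
\bibitem{quek} Y.~Quek and P.~W. Shor, ``Quantum and superquantum enhancements to two-sender, two-receiver channels,'' \emph{Phys. Rev. A}, vol.~95, 052329, 2017.
\bibitem{leditzky} F.~Leditzky, M.~A. Alhejji, J.~Levin, and G.~Smith, ``Playing games with multiple access channels,'' \emph{Nature Commun.}, vol.~11, 1497, 2020.
\bibitem{cg} B.~Chor and O.~Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, no.~2, pp. 230--261, 1988.
\end{thebibliography}
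\end{document}
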